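\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hPr}{\widehat{\Pr}}

\begin{document}

\title{\bf Removing the Remainder: A Short Proof of the Central Limit Theorem for Spectral Learning of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral learning of hidden Markov models (SHMM) estimates the likelihood of a sequence by a long product of empirical moments and inverted moment matrices. Ma and Rodu proved that the error is asymptotically normal by expanding this product to first order and bounding what is left. In this paper, we (1) show that the estimated and true likelihoods are exactly the values of a single linear form at the empirical and true moments, and (2) deduce their theorem, with the same variance, from the classical central limit theorem and Slutsky's lemma. The first step amounts to regrouping one finite sum in two ways. The proof uses no derivative, no perturbation expansion and no remainder estimate.
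\end{abstract}

\section{Introduction}\label{sec:intro}

The hidden Markov model (HMM) describes a time series whose observations are driven by an unobserved Markov chain. It is usually fitted with the iterative algorithm of \citet{baum1970}. \citet{hsu2012} gave a non-iterative alternative, spectral learning of HMMs (SHMM), which needs only the moments of three consecutive observations. \citet{foster2012} then reduced all of these moments to the dimension of the hidden state. Both papers prove finite-sample error bounds. Later, \citet{hefny2015} recast spectral learning as instrumental variable regression, and \citet{tran2016} connected it with the asymptotic theory of M-estimation.

The limiting distribution of the estimated likelihood was found by \citet[Theorem~1]{ma2023}. For a sequence of length $T$, the estimator is a product of $2T+3$ random factors, of which $T+1$ are matrix inverses. Their proof expands each inverse, multiplies out the product, and sorts the terms by order. We know of no other proof in print, but the delta method \citep[Chapter~3]{vaart1998} is the evident way to shorten theirs. Both arguments approximate the estimator by a linear function and then dispose of a remainder.

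We show that no approximation is needed. The likelihood can be computed by a backward recursion or by a forward recursion. We run the backward recursion with the \emph{true} moments and the forward recursion with the \emph{empirical} moments. Together they give a vector $\hat\beta$ whose inner product with the error in the moments is exactly the error in the likelihood.

The ideas behind this are borrowed. The two recursions are the spectral counterpart of the forward-backward procedure of \citet{baum1970}. Representing the error in a functional by pairing an adjoint solution with a residual is standard in numerical analysis \citep{pierce2000}. A similar two-sided cancellation underlies doubly robust policy evaluation in partially observed models \citep{bennett2021,shi2021}, a subject that \citet{uehara2022} relate to spectral learning. Writing an increment exactly as a continuous slope times a displacement goes back to Carath\'eodory. Our contribution is to use these ideas to remove the expansion from the proof of Ma and Rodu's theorem.

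The remainder of this section reviews the model and the estimator. Section~\ref{sec:theory} states and proves the theorem, and Section~\ref{sec:discussion} compares the proof with the alternatives. For completeness, the supplementary material proves the known moment formula for the likelihood, which \citet{ma2023} take as given.

\subsection{The hidden Markov model}

Let $\{h_t\}$ be a Markov chain on $\{1,\dots,S\}$ with initial distribution $\pi$ and transition matrix $\mathbf T_{ij}=\Pr(h_{t+1}=i\mid h_t=j)$. The observation $X_t\in\mathbb R^p$ is drawn from a distribution determined by $h_t$. Let $M$ be the $p\times S$ matrix with columns $\E(X_t\mid h_t=s)$, and let $\lambda(x)\in\mathbb R^S$ list the probabilities of emitting $x$ from each state. Summing over hidden paths gives the observable operator formula \citep{jaeger2000}
\begin{equation}\label{eq:oom}
\Pr(x_{1:T})=\mathbf 1^\top A(x_T)\cdots A(x_1)\pi,\qquad A(x)=\mathbf T\diag(\lambda(x)).
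\end{equation}
As in the original theorem, the output is discrete. Symbols are coded as standard basis vectors, so that $\lambda(x)=M^\top x$. Continuous output is treated in Section~\ref{sec:continuous}.

\subsection{Spectral learning of HMM}

Fix a $p\times d$ matrix $U$ and a target sequence $x_{1:T}$, and put $Y_t=U^\top X_t$ and $y_t=U^\top x_t$. With $\otimes$ the outer product, the moments used by SHMM are
\[
\mu=\E(Y_1),\qquad \Sigma=\E(Y_2\otimes Y_1),\qquad K=\E(Y_3\otimes Y_1\otimes Y_2).
\]
Write $K(y)$ for the matrix with entries $\sum_k K_{ijk}\,y^{(k)}$. Under the assumptions of Section~\ref{sec:assumptions},
\begin{equation}\label{eq:lik}
\Pr(x_{1:T})=\mu^\top\Sigma^{-1}K(y_T)\Sigma^{-1}\cdots K(y_1)\Sigma^{-1}\mu ;
\end{equation}
see \citet[Lemma~1]{foster2012} or Appendix~\ref{app:lik}.

The training data are $N$ independent copies of the triple $(Y_1,Y_2,Y_3)$. Let $\hat\mu,\hat\Sigma,\hat K$ be the sample averages corresponding to $\mu,\Sigma,K$. The spectral estimator is
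\begin{equation}\label{eq:est}
\hPr(x_{1:T})=\hat\mu^\top\hat\Sigma^{-1}\hat K(y_T)\hat\Sigma^{-1}\cdots\hat K(y_1)\hat\Sigma^{-1}\hat\mu .
\end{equation}
If $\hat\Sigma$ is singular, we read $\hat\Sigma^{-1}$ as zero. Any other convention gives the same limit.

\section{Theoretical Properties of SHMM}\label{sec:theory}

\subsection{Assumptions for SHMMs}\label{sec:assumptions}

We keep $U$, $T$ and $x_{1:T}$ fixed and let $N\to\infty$. The assumptions of \citet{ma2023} are:
\begin{itemize}
\item Hidden dynamics: $\{h_t\}$ is a Markov chain.
\item Emissions: given the hidden states, the $X_t$ are independent, and the law of $X_t$ depends only on $h_t$.
\item Invertibility: $\Sigma$ is nonsingular.
\end{itemize}
Their starting point, Eq~\eqref{eq:lik}, also presupposes the usual choice of projection, namely $d=S$ and $UU^\top M=M$. The leading left singular vectors of $\E(X_2\otimes X_1)$ provide such a $U$ \citep[Lemma~2]{hsu2012}. We use this choice only through Eq~\eqref{eq:lik}.

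\subsection{Asymptotic framework for SHMMs}\label{sec:framework}

Let $\F$ list the entries of a matrix or tensor in lexicographic order, and set
\[
Z=\begin{bmatrix}Y_1\\ \F(Y_2\otimes Y_1)\\ \F(Y_3\otimes Y_1\otimes Y_2)\end{bmatrix},\qquad
\theta=\E Z=\begin{bmatrix}\mu\\ \F(\Sigma)\\ \F(K)\end{bmatrix},\qquad
\hat\theta=\begin{bmatrix}\hat\mu\\ \F(\hat\Sigma)\\ \F(\hat K)\end{bmatrix}.
\]
Define backward vectors $b_T,\dots,b_0$ and forward vectors $f_0,\dots,f_T$ by
\begin{align}
b_T^\top\Sigma&=\mu^\top, & b_{t-1}^\top\Sigma&=b_t^\top K(y_t) && (1\le t\le T),\label{eq:back}\\
\Sigma f_0&=\mu, & \Sigma f_t&=K(y_t)f_{t-1} && (1\le t\le T).\label{eq:forw}
\end{align}
These are the left and right partial products in Eq~\eqref{eq:lik}. The limiting variance is expressed through
\begin{equation}\label{eq:beta}
\beta=\begin{bmatrix}
b_0+f_T\\[2pt]
-\sum_{t=0}^T\F(b_t\otimes f_t)\\[2pt]
\sum_{t=1}^T\F(b_t\otimes f_{t-1}\otimes y_t)
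\end{bmatrix}.
\end{equation}
This is the vector $\beta$ of \citet{ma2023}: their $v,\tilde v,a_t,\tilde a_t,b_t,\tilde b_t$ are our $b_0,f_T,b_t,f_{t-1},b_t,f_t$, respectively.

Now let $\hat f_0,\dots,\hat f_T$ be the forward vectors computed from $\hat\mu,\hat\Sigma,\hat K$. Let $\hat\beta$ be Eq~\eqref{eq:beta} with each $f_t$ replaced by $\hat f_t$ and \emph{each $b_t$ left unchanged}.

\begin{lemma}\label{lem:exact}
Whenever $\hat\Sigma$ is invertible,
\[
\Pr(x_{1:T})=\hat\beta^\top\theta\qquad\text{and}\qquad \hPr(x_{1:T})=\hat\beta^\top\hat\theta .
\]
\end{lemma}

\begin{proof}
By the definition of $\hat\beta$,
\[
\hat\beta^\top\theta=b_0^\top\mu+\mu^\top\hat f_T-\sum_{t=0}^T b_t^\top\Sigma\hat f_t+\sum_{t=1}^T b_t^\top K(y_t)\hat f_{t-1},
\]
and $\hat\beta^\top\hat\theta$ is the same sum with $\hat\mu,\hat\Sigma,\hat K$ in place of $\mu,\Sigma,K$. Group the first by forward vectors and the second by backward vectors:
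\begin{align*}
\hat\beta^\top\theta&=b_0^\top\mu+\big[\mu^\top-b_T^\top\Sigma\big]\hat f_T+\sum_{t=1}^T\big[b_t^\top K(y_t)-b_{t-1}^\top\Sigma\big]\hat f_{t-1},\\
\hat\beta^\top\hat\theta&=\hat\mu^\top\hat f_T+b_0^\top\big[\hat\mu-\hat\Sigma\hat f_0\big]+\sum_{t=1}^T b_t^\top\big[\hat K(y_t)\hat f_{t-1}-\hat\Sigma\hat f_t\big].
\end{align*}
Every bracket is zero, by Eq~\eqref{eq:back} and the empirical version of Eq~\eqref{eq:forw}. The surviving terms $b_0^\top\mu$ and $\hat\mu^\top\hat f_T$ are the products in Eq~\eqref{eq:lik} and Eq~\eqref{eq:est}.
\end{proof}

To pass to the limit we need only the following textbook facts \citep[Chapter~2]{vaart1998}. If $\bar Z_N$ is the mean of $N$ independent copies of a square-integrable vector $Z$, then $\sqrt N(\bar Z_N-\E Z)\xrightarrow{d}\mathcal N(0,\Cov(Z))$ (the central limit theorem, CLT). Convergence in probability to a constant is preserved by any map continuous at that constant. If $\xi_N\xrightarrow{d}\xi$ and $c_N\xrightarrow{p}c$ with $c$ constant, then $c_N^\top\xi_N+o_p(1)\xrightarrow{d}c^\top\xi$ (Slutsky's lemma).

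\begin{theorem}[Ma and Rodu]\label{thm:clt}
As $N\to\infty$,
\[
\sqrt N\big(\hPr(x_{1:T})-\Pr(x_{1:T})\big)\xrightarrow{d}\mathcal N\big(0,\ \beta^\top\Cov(Z)\,\beta\big).
\]
\end{theorem}

\begin{proof}
Since $Z$ is bounded, the CLT gives $\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\Cov(Z))$, and in particular $\hat\theta\xrightarrow{p}\theta$. By continuity of the determinant and of inversion at $\Sigma$, the matrix $\hat\Sigma$ is invertible with probability tending to one, and $\hat\beta\xrightarrow{p}\beta$. When $\hat\Sigma$ is invertible, Lemma~\ref{lem:exact} gives
\[
\sqrt N\big(\hPr(x_{1:T})-\Pr(x_{1:T})\big)=\hat\beta^\top\sqrt N(\hat\theta-\theta).
\]
Slutsky's lemma completes the proof.
\end{proof}

Neither $\Pr(x_{1:T})$ nor the limiting variance has to be positive. If the variance is zero, the limit is the point mass at zero.

\subsection{Continuous output}\label{sec:continuous}

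\citet{ma2023} remark that their theorem extends to continuous output with a suitable kernel. The proof above covers this case. Let $\lambda(x)$ list the emission densities, so that $\Pr(x_{1:T})$ is a density. Keep the three assumptions and $d=S$, and suppose that $m=\max_s\E(\|Y_t\|^2\mid h_t=s)$ is finite. Conditioning on the hidden states gives $\E\|Z\|^2\le m+m^2+m^3$, so the CLT still applies to $Z$. Keep $Y_t=U^\top X_t$ for the training data, and encode the target sequence by the fixed vectors
\begin{equation}\label{eq:kernel}
y_t=(M^\top U)^{-1}\lambda(x_t).
\end{equation}
Appendix~\ref{app:lik} shows that this inverse exists and that Eq~\eqref{eq:lik} holds. Lemma~\ref{lem:exact} and Theorem~\ref{thm:clt} then follow as before. Ma and Rodu's kernel is $G(x_t)=y_t/\pi^\top\lambda(x_t)$. Using it in place of $y_t$ divides the estimator, its centering and $\beta$ by the same constant $\prod_t\pi^\top\lambda(x_t)$.

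\section{Discussion}\label{sec:discussion}

\paragraph{The proof has no approximation step.} The original argument needs an expansion of $\hat\Sigma^{-1}$ with a quadratic error bound, an expansion of a product of $2T+3$ factors, and a bound on all terms of higher order. The delta method delegates the same three tasks to the derivative of matrix inversion, the product rule, and the delta method theorem. Lemma~\ref{lem:exact} replaces all three by the distributive law, and its proof uses only the recursions that are already needed to define $\beta$. About matrix inversion we need nothing beyond continuity. The closing appeal to the CLT and Slutsky's lemma is common to all three proofs.

\paragraph{The original expansion is a consequence.} When $\hat\Sigma$ is invertible, Lemma~\ref{lem:exact} gives
\[
\hPr(x_{1:T})=\Pr(x_{1:T})+\beta^\top(\hat\theta-\theta)+(\hat\beta-\beta)^\top(\hat\theta-\theta).
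\]
The vector $\hat\beta$ is a rational function of $\hat\theta$ that has no pole at $\theta$ and equals $\beta$ there. Both factors in the last term are therefore $O_p(N^{-1/2})$. This recovers Lemma~1 of \citet{ma2023} and identifies its $O_p(N^{-1})$ term.

\paragraph{The sampling scheme enters only through the moments.} Lemma~\ref{lem:exact} is deterministic. For any moment estimator with $\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\Gamma)$, the same proof gives the limit $\mathcal N(0,\beta^\top\Gamma\beta)$. For example, Ma and Rodu's numerical validation estimates $\mu$, $\Sigma$ and $K$ from separate samples. If these are independent, $\Gamma$ is the block-diagonal part of $\Cov(Z)$. Like the original theorem, our statement treats $U$, the kernel and $T$ as fixed.

\appendix
\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section{Proof for Eq~(\ref{eq:lik})}\label{app:lik}

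This argument is due to \citet{hsu2012} and \citet{foster2012}.

\begin{proof}
Let $W=U^\top M$, and let $R$ be the matrix whose $s$-th row is $\E(1\{h_2=s\}\,Y_1^\top)$. Given $h_2=s$, the vectors $Y_1,Y_2,Y_3$ are independent, and the means of $Y_2$ and $Y_3$ are the $s$-th columns of $W$ and $W\mathbf T$. Summing over $s$ gives
\[
\mu^\top=\mathbf 1^\top R,\qquad \Sigma=WR,\qquad K(y)=W\mathbf T\diag(W^\top y)R .
\]
Since $d=S$ and $\Sigma$ is invertible, both $W$ and $R$ are invertible. Moreover $W^\top y_t=\lambda(x_t)$. For discrete output this is because $M^\top UU^\top x_t=M^\top x_t$, and for continuous output it is Eq~\eqref{eq:kernel}. Hence
\[
\mu^\top\Sigma^{-1}=\mathbf 1^\top W^{-1},\qquad K(y_t)\Sigma^{-1}=WA(x_t)W^{-1}.
\]
Conditioning on $h_1$ also gives $\mu=W\pi$. After these substitutions, each $W^{-1}$ on the right side of Eq~\eqref{eq:lik} cancels the $W$ that follows it, leaving Eq~\eqref{eq:oom}.
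\end{proof}

\end{document}
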